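# Stabilized MuonEq: Dimension-Free Convergence and the Price of Row Equilibration

Claude

*Autonomous unpublished manuscript*

## Abstract

MuonEq normalizes the rows of an $m\times n$ momentum matrix before orthogonalizing it. Its known $\widetilde{\mathcal O}(T^{-1/4})$ guarantee grows polynomially with $m$ and $n$, sets the stability term $\varepsilon$ to zero, and covers five Newton–Schulz steps (NS5) only through a trajectory-dependent constant. We remove these restrictions and also allow Nesterov momentum, heavy-tailed noise, and larger weight decay. For every fixed $\varepsilon>0$, the resulting horizon-free NS5 guarantee contains no dimension factor. With bounded variance and tuned schedules, gradient norm $\delta$ is reached in
$$
\mathcal O\Big(\frac{m_{\rm eff}\,\Delta L}{\delta^2}+\frac{m_{\rm eff}^2\,\Delta L\sigma^2}{\delta^4}\Big)\ \text{ steps},\qquad m_{\rm eff}=\min\big\{m,\sqrt{1+\delta^2/\varepsilon}\big\}.
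$$
For $\delta\ge\sqrt\varepsilon$, we prove a matching lower bound for standard momentum, which holds with probability one under arbitrary predetermined schedules. For $\delta\le\sqrt\varepsilon$, the upper bound is the minimax rate. At $\varepsilon=0$, we also determine the dependence on $n$ and on the Newton–Schulz depth, and show that the logarithm in the original theorem is necessary for its schedule. Finally, the two-sided variant of MuonEq can diverge on a noiseless convex problem.

## 1 Introduction

Muon [2] updates a weight matrix along an approximate polar factor of its momentum. MuonEq, proposed by Chang et al. [1], first rescales that momentum by its row norms (R), its column norms (C), or both (RC). The default R variant improves on Muon in their language-model experiments.

The main convergence result for MuonEq is [1, Theorem 3.5]. For $m\ge n$, it bounds the average gradient norm by $\mathcal O(m^{3/2}n\,T^{-1/4}\ln T)$, assuming exact orthogonalization, $\varepsilon=0$, and no Nesterov momentum. Its NS5 extension [1, Corollary 3.6] uses Taylor coefficients and divides the bound by $1-\varepsilon_{\rm ns}$, where $\varepsilon_{\rm ns}$ is the largest polar error on the trajectory. One small singular value can make this divisor arbitrarily small.

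Two later developments bear on this theorem. *(i) Dimension-free analyses of Muon.* Wang et al. [4] and Peng et al. [5] remove both the polar error and the dimension from the rate of plain Muon. *(ii) Lower bounds for row normalization.* Zhang and Lin [6] show that unstabilized exact-polar MuonEq (R) needs $\Omega(m\Delta L\delta^{-2})$ steps even without noise. The guarantees in (i) therefore cannot be expected to transfer unchanged, which leaves the following question.

> *How much does equilibration cost in the worst case, and can MuonEq converge at a dimension-free rate?*

The answer depends on the stability term, which is positive in the experiments of [1] but zero in the theorem. Rows much shorter than $\sqrt\varepsilon$ are not inflated to unit length. We show that this replaces $m$ by an effective number of rows $m_{\rm eff}$, which tends to one with the target gradient norm tending to zero.

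We make three contributions. *(i)* Theorem 3.2 strengthens the R guarantee. It covers every $\varepsilon\ge0$, the practical NS5 coefficients, Nesterov momentum, and heavy tails, and it does not involve $\varepsilon_{\rm ns}$. *(ii)* Theorem 3.5 shows that the dependence on $m_{\rm eff}$ is sharp. For exact orthogonalization with $\varepsilon=0$ and $m\ge n$, it identifies the complexity as $\Theta(mn\Delta L\delta^{-2}+m^2n^2\Delta L\sigma^2\delta^{-4})$. Proposition 3.6 shows that the factor $\ln T$ is necessary for the schedule of [1]. *(iii)* Proposition 3.7 shows that the RC guarantee cannot be extended to small $\varepsilon$, a problem left open in [1].

| Result | Orthogonalization | $\varepsilon$ | Factor in front of $\widetilde{\mathcal O}(T^{-1/4})$ |
|---|---|---|---|
| [1, Theorem 3.5] | exact | $0$ | $m^{3/2}n$ |
| [1, Corollary 3.6] | Taylor NS5 | $0$ | $m^{3/2}n/(1-\varepsilon_{\rm ns})$ |
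| Corollary 3.3, same learning rate | exact | $\ge0$ | $mn$ |
| Corollary 3.3, rescaled learning rate | exact | $\ge0$ | $\sqrt{mn}$ |
| Corollary 3.3, rescaled learning rate | Taylor or practical NS5 | $\ge0$ | $\sqrt m$ |
| Corollary 3.3, rescaled learning rate | Taylor or practical NS5 | fixed, $>0$ | $1$ |

*Table 1. Dimension dependence of horizon-free guarantees for $m\ge n$ and fixed $\Delta,L,\sigma$.*

## 2 Method

**Notation and setup.** We minimize $f(\mathbf X)=\mathbb E_\xi f(\mathbf X;\xi)$ over $\mathbb R^{m\times n}$, with no assumption on the order of $m$ and $n$. Inner products are Frobenius. We write $\|\mathbf A\|_{2,1}$ and $\|\mathbf A\|_{2,\infty}$ for the sum and the maximum of the Euclidean row norms, so that $\|\mathbf A\|_F\le\|\mathbf A\|_*\le\|\mathbf A\|_{2,1}\le\sqrt m\|\mathbf A\|_F$.

**The MuonEq iteration.** We study [1, Algorithm 1]. Let $\mathbf M_0=\mathbf 0$, $\eta_t>0$, $\beta_t\in[0,1)$, $h_t:=1-\beta_t$, and $a=0.2\sqrt{\max\{m,n\}}$. With independent samples $\xi_t$ and $\mathbf G_t=\nabla f(\mathbf X_t;\xi_t)$,
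$$
\mathbf M_t=\beta_t\mathbf M_{t-1}+h_t\mathbf G_t,\qquad
\mathbf O_t=\Phi(\hat{\mathbf M}_t),\qquad
\mathbf X_{t+1}=(1-\lambda_t\eta_t)\mathbf X_t-a\eta_t\mathbf O_t .
$$
To form $\hat{\mathbf M}_t$, take $\widetilde{\mathbf M}_t=\mathbf M_t$ (standard) or $\widetilde{\mathbf M}_t=\beta_{t+1}\mathbf M_t+h_{t+1}\mathbf G_t$ (Nesterov). Let $\mathbf D_r$ and $\mathbf D_c$ be diagonal, holding the squared row and column norms of $\widetilde{\mathbf M}_t$ plus $\varepsilon$. Mode R uses $\hat{\mathbf M}_t=\mathbf D_r^{-1/2}\widetilde{\mathbf M}_t$, and mode RC uses $\hat{\mathbf M}_t=\mathbf D_r^{-1/2}\widetilde{\mathbf M}_t\mathbf D_c^{-1/2}$. Zero rows and columns stay zero. All results for R apply to C by transposition.

**Admissible orthogonalization maps.** For a compact SVD $\mathbf A=\mathbf U\Sigma\mathbf V^\top$, set $\Phi(\mathbf A)=\mathbf U\phi(\Sigma/\|\mathbf A\|_F)\mathbf V^\top$, and set $\Phi(\mathbf 0)=\mathbf 0$. We call $\phi$ *admissible with gain* $\Lambda\in[20,\infty]$ if
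$$
\tfrac13\min\{\Lambda s,2\}\le\phi(s)\le\min\{\Lambda s,\tfrac54\},\qquad 0<s\le1. \tag{1}
$$
The exact polar factor has $\phi\equiv1$ and $\Lambda=\infty$. By Lemma C.1, $K\ge5$ Newton–Schulz steps are admissible, with $\Lambda=(15/8)^K$ for the Taylor coefficients [3] and $\Lambda=3.4445^K$ for the practical coefficients [2]. Define
$$
c_\phi:=\inf_{0<s\le1}\frac{\phi(s)}s,\qquad C_\phi:=\sup_{0<s\le1}\phi(s),\qquad B:=\min\big\{\Lambda,\ C_\phi\sqrt{\min\{m,n\}}\big\}.
$$
Then $\frac23\le c_\phi\le C_\phi\le\frac54$, $c_\phi\le B$, and $\|\Phi(\mathbf A)\|_F\le B$. For NS5, $B$ is bounded by an absolute constant. In mode R with $\varepsilon=0$, the pre-scaling by $\max\{1,\|\mathbf A\|_F\}$ in [1, Corollary 3.6] coincides with ours.

## 3 Analysis

Section 3.1 gives the alignment estimate behind the improvement. Section 3.2 turns it into convergence guarantees, and Section 3.3 contains the lower bounds.

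### 3.1 Why the stability term matters for alignment

Let $\psi_\varepsilon(x):=x(1+x^2/\varepsilon)^{-1/4}$, with $\psi_0:=0$, and define
$$
\Psi(\mathbf M):=\max\Big\{\frac{\|\mathbf M\|_{2,1}}{\sqrt m},\ \psi_\varepsilon(\|\mathbf M\|_F)\Big\}.
$$

**Proposition 3.1.** *Let $\phi$ be admissible and $\varepsilon\ge0$. Every $\mathbf M$ and its row normalization $\hat{\mathbf M}$ satisfy*
$$
\langle\mathbf M,\Phi(\hat{\mathbf M})\rangle\ge c_\phi\Psi(\mathbf M).
$$
*Moreover, $\psi_\varepsilon$ is nondecreasing and $\Psi$ is $1$-Lipschitz in Frobenius norm.*

The proof is in Appendix B.

**Remark 3.1.** The corresponding lower bound in [1] is $(1-\varepsilon_{\rm ns})\|\mathbf M\|_F/\sqrt m$. The first entry of $\Psi$ uses a norm that can be $\sqrt m$ times larger. The second does not depend on $m$.

### 3.2 Convergence analysis of the R variant

**Assumption 3.1.** $f(\mathbf X_1)-\inf f\le\Delta$ for some $\Delta\in(0,\infty)$.

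**Assumption 3.2.** $\nabla f$ is $L$-Lipschitz in Frobenius norm, with $L>0$.

**Assumption 3.3.** For some $p\in(1,2]$ and $\sigma\ge0$, every $\mathbf X$ satisfies $\mathbb E\nabla f(\mathbf X;\xi)=\nabla f(\mathbf X)$ and $\mathbb E\|\nabla f(\mathbf X;\xi)-\nabla f(\mathbf X)\|_F^p\le\sigma^p$.

The case $p=2$ is the setting of [1].

**Theorem 3.2.** *Under Assumptions 3.1–3.3, run mode R with any $\varepsilon\ge0$, any admissible $\phi$, and either momentum rule. Suppose that $h_1=1$, $0\le h_{t+1}^{-1}-h_t^{-1}\le1$, $\eta_t$ is nonincreasing, and $\sqrt t\,\eta_t/h_t$ is nondecreasing. Suppose also that, for some $\nu\in[0,1)$,*
$$
0\le\lambda_t\le\frac{\nu c_\phi a/\sqrt m}{\|\mathbf X_1\|_{2,\infty}+aC_\phi\sum_{i\le t}\eta_i}. \tag{2}
$$
*Put $\alpha_t:=aB\eta_t$ and $\mathcal Z_T:=\Delta+\sum_{t\le T}\big(6\sigma\alpha_th_t^{1-1/p}+8L\alpha_t^2/h_t\big)$. Then, for all $T\ge1$,*
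$$
\frac1T\sum_{t=1}^T\mathbb E\,\Psi(\nabla f(\mathbf X_t))\le R_T:=\frac{\mathcal Z_T}{(1-\nu)c_\phi\,a\,T\eta_T}.
$$

**Corollary 3.3 (horizon-free schedule).** *In Theorem 3.2, let $p=2$, $\eta_t=\eta t^{-3/4}$, and $h_t=t^{-1/2}$. Then*
$$
\mathcal Z_T\le\Delta+\big(6\sigma aB\eta+8L(aB\eta)^2\big)(1+\ln T),\qquad R_T=\frac{\mathcal Z_T}{(1-\nu)c_\phi a\eta\,T^{1/4}},
$$
*and*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf X_t)\|_{2,1}\le\sqrt m\,R_T. \tag{3}
$$
*If $\varepsilon>0$, then also*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf X_t)\|_F\le\Big(1+\frac{2L\mathcal Z_T}{\varepsilon}\Big)^{1/4}R_T,\qquad
\mathbb E\min_{t\le T}\|\nabla f(\mathbf X_t)\|_F\le R_T+\frac{R_T^2}{\sqrt\varepsilon}. \tag{4}
$$
*For NS5 and $\eta=1/(aB)$, both bounds in (4) are $\widetilde{\mathcal O}(T^{-1/4})$ uniformly in $m$ and $n$. In the second, $\varepsilon$ affects only a term of order $\widetilde{\mathcal O}(T^{-1/2})$.*

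For a target accuracy $\delta>0$, define
$$
m_{\rm eff}:=\min\big\{m,\sqrt{1+\delta^2/\varepsilon}\big\},\qquad
\mathcal T(\Gamma):=\frac{\Gamma^2\Delta L}{\delta^2}\Big[1+\Big(\frac{\Gamma\sigma}{\delta}\Big)^{p/(p-1)}\Big],
$$
with $m_{\rm eff}=m$ when $\varepsilon=0$.

**Corollary 3.4 (tuned schedule).** *Let $\delta\le\sqrt{\Delta L}$. In Theorem 3.2, there are a constant learning rate and a schedule $h_t=\max\{h,1/t\}$ such that an independent uniform index $\hat t\in\{1,\dots,T\}$ satisfies*
$$
\mathbb P\big(\|\nabla f(\mathbf X_{\hat t})\|_F\ge\delta\big)\le\tfrac14\qquad\text{whenever}\quad T\ge C_{p,\nu}\,\mathcal T\big(B\sqrt{m_{\rm eff}}\big).
$$
*Here $C_{p,\nu}$ depends only on $p$ and $\nu$.*

Appendix D proves the theorem and both corollaries.

**Remark 3.2.** The hypotheses of [1, Theorem 3.5 and Corollary 3.6], with their weight-decay parameter $\rho$, imply (2) for $\eta=1$ and $\nu=\rho\sqrt m/a$. Indeed, $c_\phi=C_\phi=1$ in both cases, and $\sum_{i\le t}i^{-3/4}\le4t^{1/4}$. As $t\to\infty$, (2) permits at least $\sqrt n$ times more weight decay. Rescaling the learning rate accounts for part of the gain in Table 1. The stronger norm in (3) and the removal of $m$ in (4) come from Proposition 3.1.

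### 3.3 Lower bounds for the R and RC variants

**Theorem 3.5.** *There are an absolute constant $c_0>0$ and constants $c_p>0$, depending only on $p\in(1,2]$, with the following property. Let $m\ge81$ and $n\ge9$, let $\phi$ be admissible, and let $\delta>0$ satisfy $\sqrt\varepsilon\le\delta\le c_0\sqrt{\Delta L}$. Set*
$$
\Gamma=\begin{cases}B\sqrt m,&\text{if }\sqrt\varepsilon\le\delta/(mB),\\ \sqrt{m_{\rm eff}},&\text{otherwise.}\end{cases}
$$
*Fix $T\le c_p\mathcal T(\Gamma)$ and any deterministic sequences $\eta_t>0$ and $\beta_t\in[0,1)$ with $\beta_1=0$. Then there is a problem satisfying Assumptions 3.1–3.3 on which mode R, with standard momentum and $\lambda_t=0$, has*
$$
\min_{t\le T}\|\nabla f(\mathbf X_t)\|_F\ge\delta\qquad\text{with probability one.}
$$

The proof is in Appendix F.

**Remark 3.3.** Theorem 3.5 matches Corollary 3.4 throughout its range for every fixed Newton–Schulz depth. When $\sqrt\varepsilon\le\delta/(mB)$, the match is uniform in $\phi$ and includes the exact polar factor. For NS5 and $p=2$, the noise term has three regimes:
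$$
\Delta L\sigma^2\times\begin{cases}m^2\delta^{-4},&\delta\ge m\sqrt\varepsilon,\\ \varepsilon^{-1}\delta^{-2},&\sqrt\varepsilon\le\delta\le m\sqrt\varepsilon,\\ \delta^{-4},&\delta\le\sqrt\varepsilon.\end{cases}
$$
The first two are sharp by Theorem 3.5. The third equals the $\Omega(\Delta L\sigma^2\delta^{-4})$ lower bound for all stochastic first-order methods in high dimension [7].

**Remark 3.4.** In the hard problem, one entry carries a large gradient and moves slowly, while the other entries move uphill and cancel its progress. When the momentum has short memory, skewed noise makes the update point uphill. When it has long memory, the objective drives the momentum around a closed loop on which every step is uphill.

**Proposition 3.6.** *Let $m\ge81$, $n\ge9$, $\phi$ be admissible, $\varepsilon=\lambda_t=0$, $\eta_t=\eta t^{-3/4}$, and $h_t=t^{-1/2}$. For every sufficiently large $T$, there is a noiseless problem satisfying Assumptions 3.1–3.2 on which mode R with standard momentum has*
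$$
\min_{t\le T}\|\nabla f(\mathbf X_t)\|_F\ge c\,\sqrt m\,aB^2L\eta\,\frac{\ln T}{T^{1/4}},
$$
*where $c>0$ is absolute. This matches (3) at $\sigma=0$, including the logarithm.*

**Proposition 3.7.** *Let $m,n\ge9$, $\varepsilon\ge0$, $\phi$ be admissible, and $\mathbf X_1=\mathbf 0$. Fix either momentum rule and any schedules with $0\le\lambda_t\eta_t\le1$. There is a nonnegative convex $f$ with bounded Lipschitz gradient on which mode RC with exact gradients has*
$$
\nabla f(\mathbf X_t)=\nabla f(\mathbf X_1)\ne\mathbf 0\quad\text{and}\quad f(\mathbf X_t)>f(\mathbf X_1)\qquad\text{for all }t\ge2.
$$
*If $\lambda_t=0$ and $\sum_t\eta_t=\infty$, then $f(\mathbf X_t)\to\infty$.*

These are proved in Appendices G and H. Proposition 3.7 shows that the condition in [1, Proposition 3.4] tying $\varepsilon$ to the gradient bound cannot be dropped.

## 4 Conclusion

The worst-case cost of row equilibration is set by the effective number of rows $m_{\rm eff}$. Without a stability term, this number is $m$. With any fixed positive stability term, MuonEq (R) with NS5 has a dimension-free guarantee and attains the minimax rate at high accuracy. Two-sided equilibration can produce ascent directions and has no comparable guarantee.

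# Appendix

## A Related Work

**Theory of Muon-style methods.** The polar-error analysis in [1] builds on [3]. Working instead with the ratio $\phi(s)/s$ follows [4, 5], and the constant $B$ appears in [4]. Our descent and tracking argument follows [8] and its heavy-tailed and Nesterov versions [9–11]. The trace identity in Appendix B and the treatment of weight decay are adapted from [1]. The new ingredient in the upper bound is the control of stabilized row normalization, through a Chebyshev sum inequality and a Kantorovich-type estimate.

**Row normalization.** The closest lower bound is that of Zhang and Lin [6]. In operator-norm geometry, they prove a deterministic $\Omega(m\Delta L\delta^{-2})$ bound for NorMuon, extend it to exact-polar MuonEq (R), and give deterministic and stochastic upper bounds for NorMuon. Their lower bound allows adaptive learning rates, which ours does not. We borrow their idea of slowing one large row with many small parallel rows. Theorem 3.5 adds the sharp dependence on the noise, the second dimension, the depth, and $\varepsilon$.

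**Lower-bound techniques.** Skewed noise is known to reverse sign updates [12]. We use a permutation-symmetric version, so that the objective values remain deterministic. Prescribing a trajectory and then interpolating an objective follows [13]. Lemma E.1 is a form of their interpolation theorem, proved with the convex-envelope construction of [14].

## B Proof of Proposition 3.1

Assume $\mathbf M\ne\mathbf 0$. Let $d_i$ be its row norms, $q_i=\sqrt{d_i^2+\varepsilon}$, and $u_i=d_i/q_i$, with $u_i=0$ if $d_i=0$. Then $\mathbf M=\operatorname{diag}(\mathbf q)\hat{\mathbf M}$, and $\hat{\mathbf M}=\mathbf U\Sigma\mathbf V^\top$ has row norms $u_i$. Since $\phi(s)\ge c_\phi s$,
$$
\Phi(\hat{\mathbf M})\hat{\mathbf M}^\top=\mathbf U\phi(\Sigma/\|\mathbf u\|_2)\Sigma\mathbf U^\top\succeq\frac{c_\phi}{\|\mathbf u\|_2}\hat{\mathbf M}\hat{\mathbf M}^\top .
$$
Taking the trace against $\operatorname{diag}(\mathbf q)$ gives
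$$
\langle\mathbf M,\Phi(\hat{\mathbf M})\rangle\ge c_\phi\frac{\langle\mathbf d,\mathbf u\rangle}{\|\mathbf u\|_2}.
$$
We bound this ratio in two ways.

*(i)* Both $q_i$ and $u_i$ are nondecreasing functions of $d_i$. Hence $\sum_{i,l}u_iu_l(q_i-q_l)(u_i-u_l)\ge0$, which expands to
$$
\langle\mathbf d,\mathbf u\rangle\|\mathbf u\|_1\ge\|\mathbf d\|_1\|\mathbf u\|_2^2 .
$$
As $\|\mathbf u\|_1\le\sqrt m\|\mathbf u\|_2$, the ratio is at least $\|\mathbf M\|_{2,1}/\sqrt m$.

*(ii)* Let $\varepsilon>0$ and $x=\|\mathbf M\|_F$. From $\sqrt\varepsilon\le q_i\le\sqrt{x^2+\varepsilon}$ we get
$$
\langle\mathbf d,\mathbf u\rangle\ge\sqrt\varepsilon\,\|\mathbf u\|_2^2,\qquad \langle\mathbf d,\mathbf u\rangle\ge\frac{x^2}{\sqrt{x^2+\varepsilon}} .
$$
Multiplying these and taking square roots shows that the ratio is at least $\psi_\varepsilon(x)$.

Finally, with $y=x^2/\varepsilon$, we have $\psi_\varepsilon'(x)=(1+y/2)(1+y)^{-5/4}\in(0,1]$. Thus $\Psi$ is a maximum of two $1$-Lipschitz functions. ∎

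## C Lemmas for Theorem 3.2

**Lemma C.1.** *Let $P(s)=\frac{15}8s-\frac54s^3+\frac38s^5$ or $P(s)=3.4445s-4.775s^3+2.0315s^5$, and let $r=P'(0)$. For $K\ge5$, the iterate $\phi=P^{\circ K}$ is admissible with $\Lambda=r^K$. For the first polynomial, $c_\phi=C_\phi=1$.*

*Proof.* In both cases $r^K\ge20$. The increasing maps $Q_r(s)=rs/(1+(r-1)s)$ satisfy $Q_r^{\circ K}=Q_\Lambda$, and
$$
Q_\Lambda(s)\ge\frac{\Lambda s}{1+\Lambda s}\ge\tfrac13\min\{\Lambda s,2\}.
$$

The first polynomial is increasing on $[0,1]$, fixes $1$, and satisfies $P(s)\le rs$ there. Also,
$$
\frac{P(s)}{Q_r(s)}-1=\frac{s(1-s)}{120}\big(105+25s-45s^2-21s^3\big)\ge0 .
$$
Therefore $s\le Q_\Lambda(s)\le\phi(s)\le\min\{\Lambda s,1\}$.

For the second we use invariant intervals, as in [5]. Its positive critical points are $0.5545\ldots$ and $1.0501\ldots$, with values $1.202\ldots$ and $0.681\ldots$. Also $P(\frac14)=0.788\ldots$ and $P(\frac54)=1.179\ldots$. So $P$ maps $[0,\frac54]$ into itself and $[\frac14,\frac54]$ into $[\frac23,\frac54]$. Since $P(s)\le rs$ on $[0,\frac54]$, the upper bound in (1) holds.

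If any of the $K$ inputs to $P$ is at least $\frac14$, then $\phi(s)\ge\frac23$. Otherwise, the inequality $P(s)\ge rs(1-1.4s^2)\ge Q_r(s)$ on $[0,\frac14]$ gives $\phi(s)\ge Q_\Lambda(s)$. ∎

**Lemma C.2.** *Under (2), $\lambda_t\|\mathbf X_t\|_{2,\infty}\le\nu c_\phi a/\sqrt m$ and $\|\mathbf X_{t+1}-\mathbf X_t\|_F\le2\alpha_t$.*

*Proof.* Condition (2) implies $\lambda_t\eta_t\le1$, and each row of $\mathbf O_t$ has norm at most $C_\phi$. By induction, $\|\mathbf X_t\|_{2,\infty}\le\|\mathbf X_1\|_{2,\infty}+aC_\phi\sum_{i<t}\eta_i$, which gives the first claim. It follows that $\lambda_t\|\mathbf X_t\|_F\le c_\phi a\le aB$. Together with $\|\mathbf O_t\|_F\le B$, this gives the second. ∎

**Lemma C.3.** *In the setting of Theorem 3.2, $\mathbf S_t:=\widetilde{\mathbf M}_t-\nabla f(\mathbf X_t)$ satisfies*
$$
\big(\mathbb E\|\mathbf S_t\|_F^p\big)^{1/p}\le3\sigma h_t^{1-1/p}+4L\alpha_t/h_t-2L\alpha_t .
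$$

*Proof.* Write $\mathbf g_t=\nabla f(\mathbf X_t)$. Then $\mathbf M_t-\mathbf g_t=\mathbf N_t+\mathbf Q_t$, where $\mathbf N_1=\mathbf G_1-\mathbf g_1$, $\mathbf Q_1=\mathbf 0$, and
$$
\mathbf N_t=\beta_t\mathbf N_{t-1}+h_t(\mathbf G_t-\mathbf g_t),\qquad \mathbf Q_t=\beta_t(\mathbf Q_{t-1}+\mathbf g_{t-1}-\mathbf g_t).
$$

*Noise.* In a Euclidean space, $J(x)=\|x\|^{p-2}x$, with $J(0)=0$, satisfies $\|J(x)-J(z)\|^2\le4\|x-z\|^{2p-2}$. Indeed, for fixed norms the left side is affine in $\langle x,z\rangle$ and the right side is concave, so it suffices to check collinear vectors, where the claim is immediate. Integration gives the standard inequality
$$
\|x+y\|^p\le\|x\|^p+p\langle J(x),y\rangle+2\|y\|^p.
$$
Consequently, $\mathbb E\|\mathbf N_t\|_F^p\le\beta_t^p\,\mathbb E\|\mathbf N_{t-1}\|_F^p+2h_t^p\sigma^p$. The schedule satisfies $\beta_th_{t-1}\le h_t$, so induction yields $\mathbb E\|\mathbf N_t\|_F^p\le2\sigma^ph_t^{p-1}$.

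*Drift.* We claim that $\|\mathbf Q_t\|_F+2L\alpha_t\le4L\alpha_t/h_t$. This holds at $t=1$. For $t\ge2$, the schedule gives $\beta_t\le1-1/t$. By Lemma C.2 and induction,
$$
\|\mathbf Q_t\|_F\le\beta_t\frac{4L\alpha_{t-1}}{h_{t-1}}\le\frac{\beta_t}{\sqrt{1-1/t}}\frac{4L\alpha_t}{h_t}\le\sqrt{\beta_t}\,\frac{4L\alpha_t}{h_t}\le\Big(1-\frac{h_t}2\Big)\frac{4L\alpha_t}{h_t}.
$$

This settles standard momentum. For Nesterov momentum, $\mathbf S_t=\beta_{t+1}(\mathbf N_t+\mathbf Q_t)+h_{t+1}(\mathbf G_t-\mathbf g_t)$, and the last term adds at most $\sigma h_{t+1}\le\sigma h_t^{1-1/p}$. ∎

## D Proofs of Theorem 3.2 and Corollaries 3.3 and 3.4

*Proof of Theorem 3.2.* Write $\mathbf g_t=\nabla f(\mathbf X_t)$. Proposition 3.1 and $c_\phi\le B$ give
$$
\langle\mathbf g_t,\mathbf O_t\rangle\ge c_\phi\Psi(\widetilde{\mathbf M}_t)-B\|\mathbf S_t\|_F\ge c_\phi\Psi(\mathbf g_t)-2B\|\mathbf S_t\|_F .
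$$
By Lemma C.2, $\lambda_t|\langle\mathbf g_t,\mathbf X_t\rangle|\le\lambda_t\|\mathbf g_t\|_{2,1}\|\mathbf X_t\|_{2,\infty}\le\nu c_\phi a\Psi(\mathbf g_t)$. Smoothness now yields
$$
f(\mathbf X_{t+1})\le f(\mathbf X_t)-(1-\nu)c_\phi a\eta_t\Psi(\mathbf g_t)+2\alpha_t\|\mathbf S_t\|_F+2L\alpha_t^2 .
$$
Let $Z=\Delta+\sum_{t\le T}(2\alpha_t\|\mathbf S_t\|_F+2L\alpha_t^2)$. Summing and using $\eta_t\ge\eta_T$, we obtain on every sample path
$$
\frac1T\sum_{t\le T}\Psi(\mathbf g_t)\le R_T\frac Z{\mathcal Z_T},\qquad \max_{t\le T}f(\mathbf X_t)-\inf f\le Z. \tag{5}
$$
Lemma C.3 and Minkowski's inequality give $(\mathbb EZ^p)^{1/p}\le\mathcal Z_T$. Taking expectations in (5) finishes the proof. ∎

*Proof of Corollary 3.3.* The schedule meets the conditions of Theorem 3.2, and each summand of $\mathcal Z_T$ is a constant times $1/t$. This gives the bound on $\mathcal Z_T$, and (3) follows from the definition of $\Psi$.

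Smoothness and (5) imply $\|\mathbf g_t\|_F^2\le2LZ$. Hence
$$
\frac1T\sum_{t\le T}\|\mathbf g_t\|_F\le\Big(1+\frac{2LZ}\varepsilon\Big)^{1/4}R_T\frac Z{\mathcal Z_T}.
$$
Cauchy–Schwarz, Jensen's inequality, and $\mathbb EZ^2\le\mathcal Z_T^2$ give the first bound in (4).

If $\psi_\varepsilon(x)\le y$, then $x^2\le y^2+y^2x/\sqrt\varepsilon$, so $x\le y+y^2/\sqrt\varepsilon$. Apply this with $x=\min_t\|\mathbf g_t\|_F$ and $y=R_TZ/\mathcal Z_T$, and take expectations. ∎

*Proof of Corollary 3.4.* Set
$$
\kappa=\frac{(1-\nu)c_\phi\delta}{B\sqrt{m_{\rm eff}}},\qquad h=\min\Big\{1,\Big(\frac\kappa{144\sigma}\Big)^{p/(p-1)}\Big\},\qquad \alpha_t\equiv\alpha=\frac{\kappa h}{128L},
$$
with $h=1$ if $\sigma=0$. For a suitable $C_{p,\nu}$ we have $T\ge2048\Delta L/(\kappa^2h)$. In particular $T\ge1/h$, because $\kappa\le\delta\le\sqrt{\Delta L}$. Using $\sum_{t\le T}t^{1/p-1}\le2T^{1/p}$,
$$
\frac{\mathcal Z_T}{T\alpha}\le\frac\Delta{T\alpha}+18\sigma h^{1-1/p}+\frac{8L\alpha}h\le\frac\kappa{16}+\frac\kappa8+\frac\kappa{16}=\frac\kappa4 .
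$$
If $\|\mathbf g\|_F\ge\delta$, then $\Psi(\mathbf g)\ge\delta/\sqrt{m_{\rm eff}}$. By Markov's inequality, the failure probability is at most $R_T\sqrt{m_{\rm eff}}/\delta=\mathcal Z_T/(T\alpha\kappa)\le\frac14$. ∎

## E Lemmas for Theorem 3.5

**Lemma E.1 (interpolation).** *Suppose finitely many triples $(x_t,g_t,f_t)$ in a Euclidean space satisfy, for all $t,i$,*
$$
\|g_t-g_i\|\le\tfrac L{10}\|x_t-x_i\|,\qquad |f_t-f_i-\langle g_i,x_t-x_i\rangle|\le\tfrac L{10}\|x_t-x_i\|^2 .
$$
*Then some $L$-smooth $F$ has $F(x_t)=f_t$, $\nabla F(x_t)=g_t$, and $F\ge f_{\rm low}:=\min_t\big(f_t-\|g_t\|^2/(2L)\big)$.*

*Proof.* Let $P_t^\pm(x)=f_t+\langle g_t,x-x_t\rangle\pm\frac L2\|x-x_t\|^2$. With $r=\|x-x_t\|+\|x-x_i\|$, the hypotheses give
$$
P_t^+(x)-P_i^-(x)\ge\big(\tfrac14-\tfrac1{10}-\tfrac1{10}\big)Lr^2\ge0.
$$
Also $P_t^+\ge f_{\rm low}$. Hence $q:=\max\{f_{\rm low},\max_iP_i^-\}\le P_t^+$ for every $t$.

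The function $U=\frac L2\|\cdot\|^2-q$ lies above each affine function $\frac L2\|\cdot\|^2-P_t^+$, and so does its convex envelope $H$. Since $U$ is a minimum of quadratics with Hessians at most $2L$,
$$
U(x+y)+U(x-y)-2U(x)\le2L\|y\|^2 .
$$
Translating convex combinations by $\pm y$ shows that $H$ obeys the same inequality. Thus $H$ is convex and $2L$-smooth, so $F=\frac L2\|\cdot\|^2-H$ is $L$-smooth. The inequalities $q\le F\le P_t^+$ give the remaining claims. ∎

**A periodic pattern.** Fix $24$-periodic functions $w$ and $z$ with Lipschitz derivatives, as follows.

- The derivative $w'$ equals $-1$ on $[0,12]$. On $[13,23]$ it is a nonnegative trapezoid of height $2$ and area $13$ that vanishes at both ends. It is linear on $[12,13]$ and $[23,24]$. We normalize $\min w=1$, so $w\le14$.
- The function $z$ equals $0$ on $[0,12]$ and $1$ on $[13,23]$, with $0\le z\le1$ and $|z'|\le2$ everywhere.

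Let $\zeta\in(0,0.03]$, and let $k,b$ be positive integers with
$$
81kb\le m,\qquad 4k+5\le n,\qquad 400k\le\Lambda^2. \tag{6}
$$
Define $\mathbf W(\theta)\in\mathbb R^{m\times n}$ from the following blocks, placed on disjoint rows and columns. All other entries are zero.

| Block | Copies | Entries |
|---|---|---|
| First loop column | $k$ | $b$ *working* entries $w(\theta)$ and $36b$ *control* entries $\zeta z(\theta)$ |
| Second loop column | $k$ | the same, at phase $\theta+12$ |
| Noise column | $k$ | three groups of $b$ entries, all equal to $150$ |
| Clock column | $k$ | $b$ entries equal to $1$ |
| Signal column | $1$ | one *signal* entry $0$ and $kb$ *ballast* entries $1$ |
| Tag row | $1$ | $(1,0,0,0)$ |

Let $\mathbf E$ be the matrix with a single $1$ at the signal entry. Call $\mathbf M$ *patterned* if it is supported on these blocks, constant on each group of entries in a column, and identical across the $k$ copies.

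**Lemma E.2.** *Let $\mathbf M$ be patterned and $\mathbf O=\Phi(\hat{\mathbf M})$. Suppose the clock and ballast entries of $\hat{\mathbf M}$ are at least $0.9$.*

*(i) We have $\|\mathbf O\|_F\le4\sqrt k$ and $|\langle\mathbf E,\mathbf O\rangle|\le1.4/\sqrt{kb}$. Every clock entry of $\mathbf O$ is at least $2/(3\sqrt b)$.*

*Suppose further that, in $\hat{\mathbf M}$, the working entries and one noise group are at least $0.9$. Suppose each control entry of $\hat{\mathbf M}$ has absolute value at most $0.01$ if the corresponding entry of $\mathbf W(\theta)$ is $0$, and is at least $0.9$ if that entry is $\zeta$. Then:*

*(ii) $\langle\mathbf W'(\theta),\mathbf O\rangle\le-k\sqrt b/6$.*

*(iii) $\langle\mathbf W(\theta),\mathbf O\rangle\le364k\sqrt b$. If the other two noise groups of $\hat{\mathbf M}$ are at most $-0.9$, then $\langle\mathbf W(\theta),\mathbf O\rangle\le-7k\sqrt b$.*

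*Proof.* The matrix $\hat{\mathbf M}$ is a direct sum of $4k+2$ blocks of rank at most one. So $\Phi$ rescales each nonzero block to norm $\phi(s)\le\frac54$, where $s$ is the block's norm divided by $\|\hat{\mathbf M}\|_F$. At most $81kb$ rows are nonzero. A block with $b$ entries of size at least $0.9$ therefore has $s\ge1/(10\sqrt k)\ge2/\Lambda$, and hence $\phi(s)\ge\frac23$. The signal column of $\hat{\mathbf M}$ has norm at least $0.9\sqrt{kb}$. These facts give (i).

Consider a loop column with normalized working and control entries $u$ and $v$. Its contribution to $\langle\mathbf W',\mathbf O\rangle$ is
$$
\sqrt b\,\phi(s)\,\frac{w'u+36\zeta z'v}{\sqrt{u^2+36v^2}} .
$$
There are three cases for its phase.

- On $[0,12]$, we have $w'=-1$, $z'=0$, and $|v|\le0.01$. The contribution is at most $-0.66\sqrt b$.
- On $[13,23]$, we have $w'\le2$, $z'=0$, and $v\ge0.9$. It is at most $\frac54\cdot\frac2{5.4}\sqrt b<0.47\sqrt b$.
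- Elsewhere $w'\le0$, and it is at most $\frac54\cdot12\zeta\sqrt b\le0.45\sqrt b$.

One of $\theta$ and $\theta+12$ lies in $[0,12]$ modulo $24$, which proves (ii).

By Cauchy–Schwarz, the loop columns contribute at most $35.1k\sqrt b$ to $\langle\mathbf W,\mathbf O\rangle$. The clock columns, the signal column, and the tag row each contribute at most $\frac54k\sqrt b$. The sum of these terms is below $39k\sqrt b$. The noise columns contribute at most $150\cdot\frac54\sqrt3\,k\sqrt b\le325k\sqrt b$. Under the additional hypothesis, they contribute at most $-150\cdot\frac23\cdot\frac{0.8}{\sqrt3}k\sqrt b\le-46k\sqrt b$. This proves (iii). ∎

## F Proof of Theorem 3.5

We prescribe a trajectory and then build an objective and a sample loss that realize it. Absorb $a$ into $\eta_t$ and translate so that $\mathbf X_1=\mathbf 0$. The letter $C$ denotes absolute constants.

**Step 1: parameters.** If $\sqrt\varepsilon\le\delta/(mB)$, take
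$$
k=\Big\lfloor\min\Big\{\frac m{81},\frac{n-5}4,\frac{\Lambda^2}{400}\Big\}\Big\rfloor,\qquad b=\Big\lfloor\frac m{81k}\Big\rfloor. \tag{7}
$$
Then $B^2/C\le k\le B^2$ and $kb\ge m/162$. Otherwise, take $k=1$ and $b=\lfloor\min\{m/81,\delta/\sqrt\varepsilon\}\rfloor$. In both cases (6) holds, $k^{3/2}b\sqrt\varepsilon\le\delta$, and $k^2b\ge\Gamma^2/C$. Define $\mu=100\delta/(k^{3/2}b)$, so that
$$
\mu\ge100\sqrt\varepsilon,\qquad \mu\sqrt{kb}\le C\delta/\Gamma. \tag{8}
$$
Let $\omega=2400$ and $\ell=C_1\mu\sqrt b/L$, where the absolute constant $C_1$ is chosen in Step 5. If $\varepsilon>0$, let $\zeta=3\sqrt\varepsilon/\mu\le0.03$. If $\varepsilon=0$, we choose $\zeta$ in Step 2.

**Step 2: the true gradients.** Let $s_t=\sum_{i<t}\eta_i$. Divide $[0,\infty)$ into cells $[i\ell,(i+1)\ell)$, and assign step $t\le T$ to the cell containing $s_t$. A cell is *heavy* if the sum of $h_t$ over its steps exceeds an absolute constant $\gamma\in(0,1)$, fixed below. Set
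$$
\chi(s)=\min\{1,\operatorname{dist}(s,\text{heavy cells})/\ell\},\qquad \theta_t=\omega\sum_{i\le t}\chi(s_i)h_i .
$$
Let $\vartheta(s)$ interpolate linearly between the values $\vartheta(i\ell)=\omega\sum_{t:\,s_t<i\ell}\chi(s_t)h_t$, and write $\vartheta_t=\vartheta(s_t)$. Across any cell, $\vartheta$ increases by at most $\omega\gamma$. Thus $\theta_{t-1}$, $\theta_t$, and $\vartheta_t$ are within $\omega\gamma$ of one another. Define
$$
\mathbf g_t=100\delta\,\mathbf E+\mu\big[\mathbf W(\vartheta_t)+\omega\chi(s_t)\mathbf W'(\vartheta_t)\big],\qquad \bar{\mathbf M}_t=\beta_t\bar{\mathbf M}_{t-1}+h_t\mathbf g_t. \tag{9}
$$

To locate $\bar{\mathbf M}_t$, compare $\mathbf g_t$ with
$$
\mathbf g_t^\circ=100\delta\,\mathbf E+\mu\Big[\mathbf W(\theta_{t-1})+\frac{\mathbf W(\theta_t)-\mathbf W(\theta_{t-1})}{h_t}\Big].
$$
Because $\beta_1=0$, the momentum of $(\mathbf g_t^\circ)$ is exactly $100\delta\mathbf E+\mu\mathbf W(\theta_t)$. The difference $\mathbf g_t-\mathbf g_t^\circ$ has size at most $C\gamma\mu$ on working entries and $C\gamma\zeta\mu$ on control entries, and it vanishes elsewhere. Momentum is a convex combination of past inputs. Hence bounds of the same form hold for $\bar{\mathbf M}_t-100\delta\mathbf E-\mu\mathbf W(\vartheta_t)$. Fix $\gamma$ so that they are at most $10^{-3}\mu$ and $10^{-3}\zeta\mu$.

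By (8), the normalized working, clock, and ballast entries are at least $0.9$. If $\varepsilon>0$, a normalized control entry equals $3y/\sqrt{9y^2+1}$, with $y$ within $10^{-3}$ of the corresponding value of $z$. So the control hypothesis of Lemma E.2 holds at phase $\vartheta_t$.

If $\varepsilon=0$, modify the control entries of $\mathbf g_t$ so that those of $\bar{\mathbf M}_t$ equal those of $\mu\mathbf W(\vartheta_t)$ exactly. This is possible because $h_t>0$, and the control hypothesis again holds. The modification is $\zeta$ times a matrix independent of $\zeta$. Choose $\zeta$ so small that its norm is at most $\mu\min\{\frac14,\min_{i\le T}\eta_i/\ell\}$ for every $t\le T$.

Since $\chi$ and $\vartheta$ are $C/\ell$-Lipschitz, in both cases
$$
\|\mathbf g_t-100\delta\mathbf E\|_F\le C\mu\sqrt{kb},\qquad \|\mathbf g_t-\mathbf g_i\|_F\le C\mu\sqrt{kb}\,|s_t-s_i|/\ell. \tag{10}
$$

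**Step 3: the noise.** For $j\in\{1,2,3\}$, let $\mathbf V_j$ be supported on the noise columns, with entries $900\mu$ on group $j$ and $-450\mu$ on the other two groups. These matrices sum to zero and have a common norm $V\le C\delta/\Gamma$. Set
$$
h_*=\min\{1,(8V/\sigma)^{p/(p-1)}\},\qquad \iota_t=\mathbb 1[h_t\le h_*],\qquad D_t=\beta_tD_{t-1}+h_t\iota_t,\qquad A_t=1-D_t,
$$
with $D_0=0$, and with $h_*=1$ if $\sigma=0$. We define random matrices $\mathbf N_t$ such that $\mathbf n_t:=(\mathbf N_t-\beta_t\mathbf N_{t-1})/h_t$ has conditional mean zero and conditional $L^p$ norm at most $\sigma/2$.

If $h_*=1$, then $A_t=0$ for all $t\ge1$, and we take $\mathbf N_t=\mathbf 0$. Suppose $h_*<1$. On the noise columns, let $\mathbf N_t=A_t\mathbf V_{J_t}$, where $J_0=1$ and $J_t$ evolves as follows.

- If $\iota_t=1$, keep $J_t=J_{t-1}$. This part of $\mathbf n_t$ is then zero.
- If $\iota_t=0$, put $q_t=h_t/A_t\in[h_t,1]$. Redraw $J_t$ uniformly with probability $q_t$, and otherwise keep it. This part of $\mathbf n_t$ equals $\mathbf V_{J_{t-1}}+(\mathbf V_{J_t}-\mathbf V_{J_{t-1}})/q_t$. It has conditional mean zero and $L^p$ norm at most $3Vh_t^{1/p-1}\le3\sigma/8$.

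The tag row records $J_t$ in the iterate. Let its last three entries in $\mathbf N_t$ be $\tau_t\varsigma_t\mathbf e_{J_t}$, where $\tau_t>0$ is deterministic, $\tau_t\ge3\tau_{t-1}$, and $\varsigma_t\in\{\pm1\}$ with $\varsigma_0=1$. If $J_t\ne J_{t-1}$, the sign is fair. On the event $J_t=J_{t-1}$, whose conditional probability is some $\pi_t\ge\frac13$, the sign has mean $\varsigma_{t-1}\beta_t\tau_{t-1}/(\pi_t\tau_t)$. This part of $\mathbf n_t$ has conditional mean zero and norm at most $2\tau_t/h_t$. All remaining entries of $\mathbf N_t$ are zero.

Now set
$$
\mathbf M_t=\bar{\mathbf M}_t+\mathbf N_t,\qquad \mathbf O_t=\Phi(\hat{\mathbf M}_t),\qquad \mathbf X_{t+1}=\mathbf X_t-\eta_t\mathbf O_t .
$$
As long as $\tau_t\le\mu$, the tag row of $\mathbf O_t$ is that of $\mathbf M_t$ times a factor with positive upper and lower bounds independent of $(\tau_t)$. Take $\tau_t=\tau_TR^{t-T}$. First choose $R\ge3$ so large that each displacement in the three tag coordinates exceeds twice the total length of all earlier ones. Then choose $\tau_T\le\mu$ so small that $2\tau_t/h_t\le\sigma/8$ for all $t$. The moment bound on $\mathbf n_t$ follows. Moreover, for $t\ge2$, the largest of these three coordinates of $\mathbf X_t$ in absolute value identifies $J_{t-1}$, and its sign identifies $\varsigma_{t-1}$.

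Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\mathbf V_1,\mathbf V_2,\mathbf V_3$ and the three tag coordinates. Changing $(J_t,\varsigma_t)$ only permutes the noise groups and applies a signed permutation to those coordinates. Therefore $\Pi\mathbf O_t$ and $x_t:=\Pi\mathbf X_t$ are deterministic. Since $\Pi\mathbf g_t=\mathbf g_t$, so is $\langle\mathbf g_t,\mathbf O_t\rangle$.

**Step 4: few cells contain a descent step.** In $\mathbf M_t$, noise group $J_t$ equals $150\mu(1+6A_t)$, and the other two equal $150\mu(1-3A_t)$. Lemma E.2 therefore applies, and its additional hypothesis holds when $D_t\le\frac13$. The signal entry contributes at most $1.4\mu k\sqrt b$ in absolute value to $\langle\mathbf g_t,\mathbf O_t\rangle$. The modification at $\varepsilon=0$ contributes at most $\mu k\sqrt b$. Hence
$$
\langle\mathbf g_t,\mathbf O_t\rangle\le\big(367-400\chi(s_t)\big)\mu k\sqrt b,\qquad\text{and}\qquad \langle\mathbf g_t,\mathbf O_t\rangle\le0\ \text{ if }D_t\le\tfrac13.
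$$
By (10) and Lemma E.2(i), also $|\langle\mathbf g_t,\mathbf O_t\rangle|\le C\mu k\sqrt b$.

Call step $t$ a *descent step* if $\langle\mathbf g_t,\mathbf O_t\rangle>0$. Such a step has $\chi(s_t)<1$ and $D_t>\frac13$. Put $r_t=h_t(D_{t-1}+\iota_t)$. From $D_t-D_{t-1}=h_t(\iota_t-D_{t-1})$ we get
$$
|D_t-D_{t-1}|\le r_t,\qquad \sum_{t\le T}r_t\le2\sum_{t\le T}h_t\iota_t\le2Th_* .
$$
Suppose a cell contains a descent step, and let $I$ be the interval of steps in that cell and its neighbors. One of these cells is heavy, so $\sum_{i\in I}h_i>\gamma$. If $\sum_{i\in I}r_i\le\frac16$, then $D_{i-1}\ge\frac16$ throughout $I$, which gives $\sum_{i\in I}r_i\ge\gamma/6$. Thus $\sum_{i\in I}r_i\ge\gamma/6$ in either case. Each step lies in at most three such intervals. So at most $36Th_*/\gamma$ cells contain a descent step.

**Step 5: the objective.** Define
$$
f_1=0,\qquad f_{t+1}=f_t-\min\{\eta_t,\ell\}\langle\mathbf g_t,\mathbf O_t\rangle .
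$$
Within one cell, the numbers $\min\{\eta_t,\ell\}$ sum to at most $2\ell$. By Step 4,
$$
\min_{t\le T}f_t\ge-C\mu k\sqrt b\,\ell\,Th_*. \tag{11}
$$
The clock columns give $\|x_t-x_i\|_F\ge\frac23\sqrt k\,|s_t-s_i|$. Summing over the steps $l$ between $i$ and $t$, and using (10) and $(\eta_l-\ell)_+\le\eta_l^2/\ell$,
$$
\begin{aligned}
|f_t-f_i-\langle\mathbf g_i,x_t-x_i\rangle|&\le\sum_l\Big(\eta_l\|\mathbf g_l-\mathbf g_i\|_F\|\mathbf O_l\|_F+(\eta_l-\ell)_+|\langle\mathbf g_l,\mathbf O_l\rangle|\Big)\\
&\le C\mu k\sqrt b\,|s_t-s_i|^2/\ell .
\end{aligned}
$$
Both hypotheses of Lemma E.1 therefore hold with constant $C\mu\sqrt b/\ell=CL/C_1$. Choose $C_1$ to make this at most $L/10$. Let $F$ be the resulting function, and put $f=F\circ\Pi$. Then $f$ is $L$-smooth and $\nabla f(\mathbf X_t)=\mathbf g_t$ on every sample path. By (8), (10), and (11),
$$
f(\mathbf X_1)-\inf f\le\frac{C\delta^2}{L\Gamma^2}\,Th_*+\frac{C\delta^2}L .
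$$
Since $1/h_*\ge\max\{1,(\Gamma\sigma/(C\delta))^{p/(p-1)}\}$, the right side is at most $\Delta$ for suitable $c_0$ and $c_p$.

**Step 6: the sample loss.** If $h_*=1$, use exact gradients. Otherwise, $\mathbf X_1,\dots,\mathbf X_T$ take finitely many values $\mathbf Y$. Each $\mathbf Y$ determines $t$ through the clock and $(J_{t-1},\varsigma_{t-1})$ through the tag. It therefore determines the conditional law of $\mathbf n_t$. Let $\mathbf n(\mathbf Y,\xi)$ have this law for $\xi$ uniform on $[0,1]$.

Choose a smooth cutoff $\varphi$ with values in $[0,1]$ that equals $1$ near $\mathbf 0$ and satisfies $\|\mathbf X\|_F\|\nabla\varphi(\mathbf X)\|_F\le1$. Rescale it so that its translates to the points $\mathbf Y$ have disjoint supports. Define
$$
f(\mathbf X;\xi)=f(\mathbf X)+\sum_{\mathbf Y}\varphi(\mathbf X-\mathbf Y)\,\langle\mathbf n(\mathbf Y,\xi),\mathbf X-\mathbf Y\rangle .
$$
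At every $\mathbf X$, the gradient noise has mean zero and $L^p$ norm at most $2\cdot\sigma/2$, so Assumption 3.3 holds. At $\mathbf Y$, the noise equals $\mathbf n(\mathbf Y,\xi)$. By induction, MuonEq on this problem has the law of the prescribed process. The signal entry of $\nabla f(\mathbf X_t)=\mathbf g_t$ is $100\delta$ for every $t\le T$, which proves the theorem. ∎

## G Proof of Proposition 3.6

Absorb $a$ into $\eta$, take $k,b$ from (7), and let $\omega=2400$. For a small absolute constant $c_1$, put
$$
\mu_t=\frac{c_1L\eta}{\sqrt b}\max\{t,\sqrt T\}^{-1/4},\qquad \theta_t=\omega\sum_{i\le t}h_i,\qquad G=c_1Lk\eta^2,\qquad \delta=\frac{G\sqrt{kb}\,\ln T}{28\eta\,T^{1/4}} .
$$
Prescribe $\mathbf g_t=\delta\mathbf E+\mu_t[\mathbf W(\theta_t)+\omega\mathbf W'(\theta_t)]$. As in Step 2 above, modify the control entries so that their momentum equals that part of $\mu_t\mathbf W(\theta_t)$. Choose $\zeta$ so that each modification has norm at most $\mu_Th_T/4$. Let $\mathbf O_t$ and $\mathbf X_t$ be generated by these gradients, and set $f_1=0$ and $f_{t+1}=f_t-\eta_t\langle\mathbf g_t,\mathbf O_t\rangle$.

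The clock, ballast, and noise entries of the momentum are positive, so Lemma E.2(i) always applies. Since $|\mu_t-\mu_{t-1}|\le\mu_th_t^2$,
$$
\|\mathbf g_{t+1}-\mathbf g_t\|_F\le C\sqrt{kb}\,\mu_th_t\le Cc_1L\sqrt k\,\eta_t .
$$
As in Step 5, the triples $(\mathbf X_t,\mathbf g_t,f_t)$ satisfy the hypotheses of Lemma E.1 when $c_1$ is small. It remains to bound the initial gap of the interpolant.

For $y_t=\mu_tw(\theta_t)$, the input $y_{t-1}+(y_t-y_{t-1})/h_t$ has momentum $y_t$. It differs from the corresponding working entry of $\mathbf g_t$ by at most $C\mu_th_t$. The same holds at phase $\theta_t+12$. At time $t$, the momentum weights of the steps $i\le t/2$ sum to at most $e^{-\sqrt t/2}$, and $\mu_i\le(t/i)^{1/4}\mu_t$. So the working momentum differs from $y_t\ge\mu_t$ by at most
$$
C\mu_t\big(t^{-1/2}+t^{1/4}e^{-\sqrt t/2}\big).
$$
It is therefore positive for all $t\ge t_0$, where $t_0$ is absolute. For these $t$, Lemma E.2 gives
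$$
\langle\mathbf g_t,\mathbf O_t\rangle\le\frac{1.4\,\delta}{\sqrt{kb}}-\mu_tk\sqrt b .
$$
As $T\to\infty$, we have $\max_t\|\mathbf g_t\|_F\to0$, so the first $t_0$ steps change $f_t$ by $o(1)$. Summing, uniformly in $t\le T$,
$$
f_t\ge G\max\Big\{0,\ln\frac t{\sqrt T}\Big\}-\frac G5\Big(\frac tT\Big)^{1/4}\ln T-o(1).
$$
For $t\le T^{3/4}$, the second term is $o(1)$. For $t\ge T^{3/4}$, the first term is at least $\frac G4\ln T$. Hence $\min_tf_t\ge-o(1)$, and the initial gap is at most $\Delta$ for large $T$.

Finally, $\|\mathbf g_t\|_F\ge\delta$ and $k\sqrt{kb}\ge B^2\sqrt m/C$. Restoring $a$ gives the stated bound. ∎

## H Proof of Proposition 3.7

Padding with zeros reduces the claim to $m=n=9$. Let $\mathbf 1\in\mathbb R^8$ be the all-ones vector, and set
$$
\mathbf A=\begin{pmatrix}1&\zeta\mathbf 1^\top\\ \zeta\mathbf 1&\frac38\zeta^2\mathbf 1\mathbf 1^\top\end{pmatrix}.
$$
Consider the momentum $\mu\mathbf A$, where $\mu>0$ and $e:=\varepsilon/\mu^2\le\zeta^4$. Its RC normalization is symmetric, with range in the span of $\mathbf e_1$ and $(0,\mathbf 1)/\sqrt8$. In that basis, it is a positive multiple of
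$$
\begin{pmatrix}1/d_1^2&\sqrt8\,\zeta/(d_1d_2)\\ \sqrt8\,\zeta/(d_1d_2)&3\zeta^2/d_2^2\end{pmatrix},\qquad d_1^2=1+8\zeta^2+e,\quad d_2^2=\zeta^2+\tfrac98\zeta^4+e .
$$
As $\zeta\to0$, this converges to $\begin{pmatrix}1&\sqrt8\\ \sqrt8&3\end{pmatrix}$, uniformly in $e$. The limit has eigenvalues $5$ and $-1$. Its unit eigenvectors have squared first coordinates $\frac13$ and $\frac23$, respectively. Its smaller normalized singular value is $1/\sqrt{26}>2/\Lambda$. By (1), the update $\mathbf O$ satisfies
$$
\langle\mathbf A,\mathbf O\rangle=\mathbf O_{11}+\mathcal O(\zeta)\le\frac13\cdot\frac54-\frac23\cdot\frac23+o(1)=-\frac1{36}+o(1).
$$
Fix $\zeta>0$ such that $\langle\mathbf A,\mathbf O\rangle\le-\frac1{40}$ for all such $\mu$.

Choose $r>0$ with $\varepsilon\le\zeta^4h_1^2r^2$. Let $H(s)=s^2/2$ for $|s|\le r$ and $H(s)=r|s|-r^2/2$ otherwise, and set $f(\mathbf X)=H(\langle\mathbf A,\mathbf X\rangle+r)$. This function is nonnegative and convex, with bounded Lipschitz gradient. On the half-space $\langle\mathbf A,\mathbf X\rangle\ge0$, its gradient is $r\mathbf A$.

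If $\mathbf X_1,\dots,\mathbf X_t$ lie in that half-space, either momentum rule gives $\widetilde{\mathbf M}_t=\mu_t\mathbf A$ with $\mu_t\ge h_1r$. Therefore
$$
\langle\mathbf A,\mathbf X_{t+1}\rangle\ge(1-\lambda_t\eta_t)\langle\mathbf A,\mathbf X_t\rangle+\frac{a\eta_t}{40}>0 .
$$
All claims follow by induction. ∎

## I Limitations

The results are worst-case statements in exact arithmetic, and we report no experiments. They do not explain the empirical advantage of MuonEq over Muon. The constants are large, and the dimension-free bounds deteriorate as $\varepsilon\to0$, as Theorem 3.5 shows they must. For $\varepsilon>0$, we pre-scale the Newton–Schulz input by its Frobenius norm, without an additional floor.

The lower bounds for R concern predetermined schedules, standard momentum with $\beta_1=0$, and no weight decay. The hard problem depends on the schedule and the horizon. When $\sqrt\varepsilon>\delta/(mB)$, we do not determine the sharp dependence on $B$, so the exact-polar complexity in that range remains open.
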